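# HOW SHORT IS THE WAY TO A SELF-CONSISTENT STATE RELEVANCE WEIGHT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Tallec and Weber proposed to weight the approximate linear program by the discounted occupancy distribution of the policy that the program produces. Their main theorem obtains such a weight as a limit of fixed points of a doubly smoothed map, provided that the limiting program has a unique optimum. We obtain a weight of this kind from one application of Brouwer's theorem, with no smoothing, no limit and no uniqueness assumption. A second short argument shows that every limit of their smoothed fixed points is such a weight. Their theorem also asserts that ties between controls can be broken uniformly. This depends on how the smoothing parameters tend to zero, and we prove it for exactly those sequences of parameters for which it is true.

## 1. Introduction

The approximate linear program, as analyzed by de Farias and Van Roy [2], has a cost vector $c$ called the state relevance weight. Its performance bounds are most useful when $c$ is *self-consistent*, that is, equal to the occupancy distribution of the resulting greedy policy. The main result of Le Tallec and Weber [1, Theorem 5.14] addresses the existence of such a weight. They perturb $c$ by Gaussian noise of variance $v$, replace the greedy policy by a softmin policy of temperature $\delta$ as in [3], apply Brouwer's theorem, and let $(v,\delta)$ tend to zero. They conclude that an accumulation point of the fixed points is self-consistent, with uniform tie-breaking, if the linear program has a unique optimum there.

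Two later papers are close to this one. Li, Cire, Diamant and Sarhangian [5, Theorem 1] obtain a fixed point by Brouwer's theorem, after proving the continuity of a minimum-norm dual solution. Their policy is a smoothed one and need not be greedy. De Farias and Weber [4] establish the existence of weights that solve a family of fixed point equations. We rely on the account of [4] given in [5], and therefore claim no priority for the existence statement itself.

The smoothing in [1] is needed because the optimal solution and the greedy policy jump as $c$ varies. We avoid the jumps by taking the value function and the policy as the unknowns, and moving each of them by one projected step. This device is the textbook proof of the Hartman–Stampacchia theorem [6], [7, Chapter I]. The idea of replacing best responses by a continuous improvement step goes back to Nash [8].

Sections 2 and 3 recall the linear program and the criterion for $c$. Section 4.1 contains the existence proof. Section 4.2 proves the statement of [1] about accumulation points, and neither proof uses any result of [1]. That statement needs one correction. With the smoothing of [1, Proposition 5.5], uniform tie-breaking is valid for all problems if and only if $v_k\log(1/\delta_k)\to0$, and Section 4.3 gives a counterexample for every other sequence. Under the two other readings of the smoothing that the text of [1] permits, we prove the statement with no added condition.

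### 1.1. Setting and notation.

The state space $\mathcal S$ has $n$ elements, and each state $x$ has a finite set of controls $U(x)$. Control $a$ has cost $g_a(x)\ge0$ and transition probabilities $P_a(x,y)$. We fix a discount factor $\alpha\in(0,1)$ and an initial distribution $\nu$.

A policy $u$ chooses control $a$ in state $x$ with probability $u(x,a)$. The set $\mathcal U$ of policies is a product of simplices. We write $P_u$ for the transition matrix of $u$ and $J_u$ for its cost-to-go. Its occupancy distribution

$$\mu_u^T=(1-\alpha)\nu^T(I-\alpha P_u)^{-1}=(1-\alpha)\sum_{t\ge0}\alpha^t\nu^TP_u^t$$

is a probability vector that depends continuously on $u$. For $J\in\mathbb R^n$, let

$$Q_J(x,a)=g_a(x)+\alpha\sum_yP_a(x,y)J(y),\qquad TJ(x)=\min_{a\in U(x)}Q_J(x,a).$$

A policy is *greedy* for $J$ if it uses only minimizing controls. The greedy policy that is uniform on the minimizing controls in every state is denoted by $u_J$.

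## 2. The approximate linear program

Given a feature matrix $\Phi\in\mathbb R^{n\times m}$ and a weight $c\ge0$, the program is

$$ALP(c):\qquad\max_{J\in F}c^TJ,\qquad F=\{\Phi r:\ r\in\mathbb R^m,\ \Phi r\le T\Phi r\}.$$

The operator $T$ is monotone and its iterates converge to the optimal cost-to-go $J^*$. Hence

$$J\le TJ\le J^*\qquad\text{for all }J\in F.\tag{2.1}$$

The polyhedron $F$ may be unbounded, for instance when the features include a constant. We therefore work with the convex hull $K\subset F$ of its finitely many vertices. If $F$ is bounded, as it is taken to be in [1], then $K=F$.

**Lemma 2.1.** *The polytope $K$ is nonempty. For $c\ge0$, every maximizer of $c^TJ$ over $K$ solves $ALP(c)$.*

*Proof.* We have $0\in F$. By (2.1), $F$ contains no line and $c^TJ$ is bounded above on $F$. A linear function that is bounded above on a nonempty polyhedron containing no line attains its maximum at a vertex [9, Theorems 2.6 and 2.8]. □

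## 3. The criterion for the weight

**Definition 3.1.** A distribution $c$ is *self-consistent* if $c=\mu_u$ for a policy $u$ that is greedy for an optimal solution $J$ of $ALP(c)$.

The reason for this criterion is the following form of the performance bound of [2]. We repeat the argument to show that it does not depend on how ties are broken. It is not used later.

**Proposition 3.2.** *If $c$, $u$ and $J$ are as in Definition 3.1, then*

$$\|J_u-J^*\|_{1,\nu}\le\frac1{1-\alpha}\min_{J'\in F}\|J^*-J'\|_{1,c},$$

*where $\|f\|_{1,c}=\sum_xc(x)|f(x)|$.*

*Proof.* Since $u$ is greedy, $(I-\alpha P_u)(J_u-J)=TJ-J\le J^*-J$. Multiplying by $c^T=\mu_u^T$ gives $(1-\alpha)\nu^T(J_u-J)\le c^T(J^*-J)$. Now use $J\le J^*\le J_u$ on the left, and (2.1) with the optimality of $J$ on the right. □

## 4. Finding a self-consistent distribution

### 4.1. A direct argument.

Brouwer's theorem says that a continuous map of a nonempty compact convex subset of Euclidean space into itself has a fixed point. Recall also that the nearest-point projection $\pi$ onto such a set is continuous, and that $\pi(z+d)=z$ implies $d^T(z'-z)\le0$ for every $z'$ in the set.

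**Theorem 4.1.** *A self-consistent distribution always exists.*

*Proof.* Let $\pi$ be the projection onto $K\times\mathcal U$. The map

$$(J,u)\longmapsto\pi(J+\mu_u,\ u-Q_J)$$

is continuous from $K\times\mathcal U$ to itself, so it has a fixed point $(J,u)$. At this point,

$$\mu_u^T(J'-J)+\sum_{x,a}Q_J(x,a)\big(u(x,a)-u'(x,a)\big)\le0\qquad\text{for all }(J',u')\in K\times\mathcal U.$$

Taking $u'=u$ shows that $J$ maximizes $\mu_u^TJ'$ over $K$, so $J$ solves $ALP(\mu_u)$. Taking $J'=J$ and $u'=u_J$ gives

$$\sum_{x,a}u(x,a)\big(Q_J(x,a)-TJ(x)\big)\le0.$$

Every term is nonnegative, so every term vanishes and $u$ is greedy for $J$. Thus $c=\mu_u$ is self-consistent. □

This settles the existence question for which the smoothing was introduced. The rest of the section identifies the particular weights constructed in [1].

### 4.2. Limits of the randomized algorithm.

For $w\in\mathbb R^n$, let $\tilde J(w)$ be any measurable choice of a maximizer of $w^TJ$ over $K$. Let $Z$ be a standard Gaussian vector in $\mathbb R^n$. For $v\ge0$ and $\delta>0$, the two smoothings of [1] are

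$$\bar J_v(c)=E\big[\tilde J(c+\sqrt v\,Z)\big],\qquad u_J^\delta(x,a)=\frac{e^{-Q_J(x,a)/\delta}}{\sum_{b\in U(x)}e^{-Q_J(x,b)/\delta}}.$$

Let $C(v,\delta)$ be the set of distributions $c$ such that

$$c=\mu_u\quad\text{for }u=u^\delta_{\bar J_v(c)}.\tag{4.1}$$

For $v>0$, the function $\bar J_v$ is the convolution of a bounded function with a Gaussian density, so it is continuous. As observed in [1], Brouwer's theorem then shows that $C(v,\delta)$ is nonempty.

Part (ii) below is the conclusion of [1, Theorem 5.14]. Part (i) shows that self-consistency does not need the uniqueness hypothesis of that theorem.

**Theorem 4.2.** *Let $v_k\ge0$ and $\delta_k>0$ tend to zero, and let $c$ be an accumulation point of a sequence $c_k\in C(v_k,\delta_k)$.*

*(i) The distribution $c$ is self-consistent.*

*(ii) Suppose that $ALP(c)$ has a unique optimum $J$. If $v_k\log(1/\delta_k)\to0$, or if $J$ has only one greedy policy, then*

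$$c^T=(1-\alpha)\nu^T(I-\alpha P_{u_J})^{-1}.\tag{4.2}$$

*Proof.* Put $J_k=\bar J_{v_k}(c_k)\in K$ and $u_k=u_{J_k}^{\delta_k}$. Pass to a subsequence along which $(c_k,J_k,u_k)\to(c,J,u)$. Then $c=\mu_u$ by continuity.

Let $K_c$ be the face of $K$ on which the objective with weight $c$ is maximal. There are finitely many vertices, and a vertex that is suboptimal for $c$ stays so for nearby weights. Hence there is $\rho>0$ such that $\tilde J(w)\in K_c$ whenever $\|w-c\|\le2\rho$. Once $\|c_k-c\|\le\rho$, the convexity of the distance to $K_c$ gives

$$\operatorname{dist}(J_k,K_c)\le\operatorname{diam}(K)\,\Pr\big(\sqrt{v_k}\,\|Z\|>\rho\big)=O\big(e^{-\rho^2/(4v_k)}\big).\tag{4.3}$$

The last step is Markov's inequality with $Ee^{\|Z\|^2/4}=2^{n/2}$, and the bound is read as $0$ when $v_k=0$. So $J\in K_c$, and $J$ solves $ALP(c)$.

For any two controls $a,b\in U(x)$,

$$u_k(x,a)=u_k(x,b)\,\exp\frac{Q_{J_k}(x,b)-Q_{J_k}(x,a)}{\delta_k}.\tag{4.4}$$

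If $Q_J(x,a)>Q_J(x,b)$, the exponential tends to $0$, so $u(x,a)=0$. Thus $u$ is greedy for $J$. This proves (i), and also (ii) when the greedy policy is unique.

If $K_c=\{J\}$ and $v_k\log(1/\delta_k)\to0$, then (4.3) gives $\|J_k-J\|=o(\delta_k)$. The exponential in (4.4) therefore tends to $1$ whenever $Q_J(x,a)=Q_J(x,b)$. Tied controls receive equal probabilities, so $u=u_J$. □

*Remark 4.3.* The smoothed map of [1] can be read in two other ways. In both, uniqueness of the optimum gives (4.2) for every sequence $(v_k,\delta_k)\to(0,0)$.

(a) The proof in [1], from its equation (5.3) onward, uses the exact optimum at $c_k$ in place of its Gaussian average. This is the case $v_k=0$ of Theorem 4.2, where the condition on the parameters holds trivially.

(b) The expectation may be taken last, so that (4.1) becomes $c=E[\mu_u]$ with the random policy $u=u^\delta_{\tilde J(c+\sqrt vZ)}$. The right-hand side is again a Gaussian convolution, so fixed points exist for $v>0$. Suppose that fixed points $c_k$ tend to $c$ and that $K_c=\{J\}$. By the choice of $\rho$ above, $\tilde J(c_k+\sqrt{v_k}Z)=J$ with probability tending to $1$. Hence $c_k-\mu_{u_J^{\delta_k}}\to0$. Equation (4.4) with $J_k=J$ shows that $u_J^{\delta_k}\to u_J$, and (4.2) follows.

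### 4.3. A necessary condition for uniform tie-breaking.

We now show that the condition on $(v_k,\delta_k)$ in Theorem 4.2 cannot be weakened, and that Theorem 4.1 cannot require $u=u_J$.

Take the states $0,1,2$. States $1$ and $2$ are absorbing. In state $0$, control $i\in\{1,2\}$ leads to state $i$. The costs depend only on the state, there is one feature, and

$$\alpha=\tfrac12,\qquad g=(1,0,1)^T,\qquad\Phi=(0,1,-2)^T,\qquad\nu=(1,0,0)^T.$$

**Proposition 4.4.** *In this problem, no distribution $c$ satisfies (4.2) with $J$ optimal for $ALP(c)$. Yet if $v_k,\delta_k>0$ tend to zero and $v_k\log(1/\delta_k)\not\to0$, then every sequence $c_k\in C(v_k,\delta_k)$ has an accumulation point at which the program has a unique optimum.*

*Proof.* The constraints on $J=\Phi r$ are

$$0\le1+r/2,\qquad0\le1-r,\qquad r\le r/2,\qquad-2r\le1-r,$$

which reduce to $-1\le r\le0$. A policy is determined by the probability $p$ of control $1$. We have

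$$\mu_p=\Big(\frac12,\frac p2,\frac{1-p}2\Big)^T,\qquad h(p):=\mu_p^T\Phi=\frac{3p-2}2,\qquad Q_J(0,2)-Q_J(0,1)=-\frac{3r}2.$$

If $r<0$, then $u_J$ has $p=1$, and the only optimum for the weight $\mu_p$ is $r=0$. If $r=0$, then $u_J$ has $p=1/2$, and the only optimum is $r=-1$. This proves the first claim.

For the second claim, write $c_k=\mu_{p_k}$. The slope $(c_k+\sqrt{v_k}Z)^T\Phi$ is Gaussian with mean $h(p_k)$ and variance $5v_k$. Let $\varepsilon_k$ be the probability that it is negative. Then $\bar J_{v_k}(c_k)=-\varepsilon_k\Phi$, and (4.1) becomes

$$\log\frac{p_k}{1-p_k}=\frac{3\varepsilon_k}{2\delta_k}.\tag{4.5}$$

Pass to a subsequence along which $p_k\to p$ and $\delta_k\le e^{-\eta/v_k}$ for some $\eta>0$. Suppose that $p\le2/3$. Then $h(p_k)\le\sqrt{5\eta}$ for large $k$. With $N$ a standard normal variable, this gives

$$\varepsilon_k\ge\Pr\big(N>\sqrt{\eta/v_k}\big)=e^{-(1+o(1))\eta/(2v_k)}.$$

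The right-hand side of (4.5) tends to infinity while the left-hand side is bounded above, a contradiction. So $p>2/3$ and $h(p)>0$, and $r=0$ is the unique optimum at the accumulation point $\mu_p$. □

The example meets the standing assumptions of [1]: the costs are nonnegative and independent of the control, $\Phi$ has full rank, and the feasible set is bounded. The failure arises because the averaged optimum differs from the exact one by an exponentially small amount, which still decides a tie when the temperature is small enough.

## 5. Conclusion

A self-consistent state relevance weight exists for every problem in the setting of Section 1.1 and every feature matrix. One projection and Brouwer's theorem suffice to prove it. The limits considered by Le Tallec and Weber are always self-consistent, and under their uniqueness hypothesis uniform tie-breaking is guaranteed exactly when $v_k\log(1/\delta_k)\to0$. Like the argument of [1], these proofs do not provide an efficient way to compute the weight.
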